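# A Phase Rule for Multiobjective Simulated Annealing with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Pareto optima keep positive stationary probability, as the temperature vanishes, when simulated annealing has $m$ memory states and no elite set. The rules considered see only objective values, define irreducible chains, and converge to the Pareto optimal set on every instance. Suppose that the rule is continuous and that its convergence is uniform for bounded objectives and a fixed margin of domination. We prove that the objective functions for which $K$ solutions survive then have topological codimension at least $K-m$. This is sharp, and neither hypothesis can be dropped. Without these two hypotheses, we find the exact memory needed to keep the whole Pareto front when the objective values lie in a given finite set. For real values, no finite memory guarantees more than two points of the front.

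## 1 Introduction

An algorithm for a multiobjective problem should discard dominated solutions, and it should keep many of the others. Villalobos-Arias, Coello Coello and Hernández-Lerma [20, 21] proved that simulated annealing (SA) achieves the first goal, for acceptance rules of Serafini [17] and of Ulungu et al. [19]. Of the three algorithms in [20], SA is the only one shown to converge without an elite set. Its limit, however, is carried by the minimizers of a sum of the objectives, and typically there is just one.

How many optima can be kept without storing solutions? We give SA a memory with $m$ states, which it may use in any way. Switching slowly among $m$ weight vectors can keep $m$ optima. One might expect to do much better, since the chain need not be reversible, and irreversible systems can violate the Gibbs phase rule that makes coexistence exceptional [3].

Our results concern convergence of stationary distributions, as in [20], for rules that see only objective values and converge on all instances.

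- For continuous, uniformly convergent rules, keeping $K$ solutions is a phenomenon of codimension at least $K-m$, on every search space. Thus at most $m$ solutions are kept generically. Switching among weight vectors attains the bound for every $K\ge m$ (Theorem 1).
- If either hypothesis is dropped, seven states can keep arbitrarily many solutions on open sets of biobjective instances (Theorem 2).
- For a finite set of objective values, the memory needed to keep every Pareto front entirely is an explicit chromatic number. For two objectives in $\{0,\dots,n\}$, $n\ge2$, it is $n+1$ (Theorem 3).
- For real values, the number of front points that finite memory can guarantee is exactly two (Theorem 4).

Earlier approaches to the whole front use more information. The convergence theorems of Rudolph and Agapie [16] and Laumanns [13] rely on stored solutions. The dominance-based energies of [10, 18] depend on the whole instance and are estimated from samples or an archive. Zheng et al. [22] prove negative results for a particular multiobjective Metropolis algorithm on a benchmark. We know of no earlier bound covering all acceptance rules with a given memory.

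Several ideas come from other fields. Recombining two instances that send the same message, and then counting dimensions, goes back to Mount and Reiter [15] and Abelson [1]. Its discrete form is the fooling set method [12]. The seven-state rule compares rare events in the manner of Hellman and Cover [11] and Freivalds [9]. The upper bound in Theorem 3 adapts the representation of choice functions by linear orders [2, 6], allowing ties.

Sections 2 and 3 describe the problem and the algorithms. Section 4 collects the Markov chain tools, Section 5 contains the theorems and their proofs, and Section 6 lists open questions.

## 2 The Multiobjective Problem

Fix $d\ge2$. For $u,v\in\mathbb R^d$, write $u\preceq v$ if $u_s\le v_s$ for all $s$, and $u\prec v$ if moreover $u\ne v$. We write $\mathbf 1$ for a vector of ones.

A *graph* $G$ is always finite, simple and connected. Its vertex set $X$ consists of $N\ge2$ *solutions*. The neighborhood of $x$ is $S_x$, and $\deg x=|S_x|$. A *hypercube* is $\{0,1\}^l$ with one-bit flips as edges.

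**Definition 1:** An *instance* with values in $Y\subseteq\mathbb R^d$ is a graph together with a function $F=(f_1,\dots,f_d):X\to Y$. A solution $x$ is *dominated* if $F(x')\prec F(x)$ for some $x'$. It is *$\eta$-dominated*, for $\eta>0$, if $F(x')+\eta\mathbf 1\preceq F(x)$ for some $x'$. The solutions that are not dominated form the *Pareto optimal set* $\mathcal P^*$, and $F(\mathcal P^*)$ is the *Pareto front*.

For a fixed graph, the functions $F:X\to\mathbb R^d$ form the space $\mathbb R^{Nd}$, with the maximum norm $\|\cdot\|$. We measure its subsets by their topological dimension.

**Proposition 1:** For subsets of Euclidean spaces, the following hold.

(a) Dimension is monotone under inclusion, and a nonempty open subset of $\mathbb R^k$ has dimension $k$.

(b) A countable union of compact sets of dimension at most $k$ has dimension at most $k$.

(c) Suppose that a compact set admits, for every $\eta>0$, a continuous map into $\mathbb R^k$ whose fibers have diameter at most $\eta$. Then it has dimension at most $k$.

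*Proof.* See [7, Chapter 1]. Part (c) is Alexandroff's theorem on $\varepsilon$-mappings. ■

## 3 Algorithms

### 3.1 Simulated Annealing

Let $c\in(0,1]$ be the temperature. The *Metropolis chain* for an energy $h:X\to\mathbb R$ proposes a uniformly random neighbor $y$ of the current solution $x$. It accepts with probability $\exp(-(h(y)-h(x))^+/c)$. By detailed balance, its stationary distribution is

$$g_c^h(x)\propto \deg x\cdot e^{-h(x)/c}.\tag{1}$$

On regular graphs, and with $h=\sum_s f_s$, this is the distribution found in [20, Theorem 1].

### 3.2 Using Memory

**Definition 2:** A *rule with $m$ states on $Y$* assigns to each $c\in(0,1]$ and $u,v\in Y$ two nonnegative $m\times m$ matrices $A_c(u,v)$ and $R_c(u,v)$ whose sum is stochastic. The rule is *continuous* if, for each $c$, these matrices are continuous in $(u,v)$.

On an instance, the rule defines a chain on $X\times\{1,\dots,m\}$. In state $(x,\sigma)$, a uniformly random $y\in S_x$ is proposed. The next state is

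$$(y,\tau)\ \text{ with probability }A_c(F(x),F(y))_{\sigma\tau},\qquad (x,\tau)\ \text{ with probability }R_c(F(x),F(y))_{\sigma\tau}.$$

**Throughout, this chain is assumed irreducible for every instance and every $c$.** The same rule is used on all graphs. The three acceptance probabilities listed in [20, Section 3.2] are continuous rules with one state.

### 3.3 Mixing Scalarizations

Put $\epsilon_c=e^{-1/c^2}$. Let $\phi_1,\dots,\phi_m$ be real functions on $Y$, possibly depending on $c$. Their *mixture* is the following rule. In memory state $\sigma$, make one Metropolis step for the energy $\phi_\sigma\circ F$. Then, with probability $\epsilon_c$, redraw $\sigma$ uniformly. This is a single-chain form of the use of several weight vectors in [17, 19].

## 4 Markov Chain Theory

Let $q_c^F(x,\sigma)$ be the stationary distribution of a rule, and let $q_c^F(x)=\sum_\sigma q_c^F(x,\sigma)$. All limits are taken as $c\searrow0$. Define

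$$\operatorname{err}_c(G,B,\eta)=\sup\{q_c^F(x):\ \|F\|\le B,\ x\text{ is $\eta$-dominated in }(G,F)\},$$

with $\sup\emptyset=0$.

**Definition 3:** A rule *converges* on an instance if $q_c^F(\mathcal P^*)\to1$. It is *convergent* if it converges on every instance. It is *uniformly convergent* if, in addition, $\operatorname{err}_c(G,B,\eta)\to0$ for each graph $G$ and all $B,\eta>0$.

Uniformity says that an adequate temperature can be chosen from the graph, a bound on the objectives and the desired accuracy. No rate is imposed, and no uniformity in $G$.

**Definition 4:** A solution $x$ is *retained* if $\liminf q_c^F(x)>0$. A value $v$ is *retained* if $\liminf q_c^F(F^{-1}(v))>0$.

In terms of the row vectors $p(x)=q_c^F(x,\cdot)/\deg x$, the stationarity equations are

$$\sum_{y\in S_x}\Big[p(y)A_c(F(y),F(x))+p(x)R_c(F(x),F(y))-p(x)\Big]=0\qquad(x\in X).\tag{2}$$

**Lemma 1:** In a finite irreducible chain, the stationary probability of a state $i$ is proportional to the sum, over spanning trees directed towards $i$, of the product of the transition probabilities along the tree.

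*Proof.* See [8, Chapter 6, Lemma 3.1]. ■

In particular, for a continuous rule, $q_c^F$ is continuous in $F$.

**Lemma 2:** Let $P$ be the Metropolis chain for an energy with $|h|\le B$. If probability vectors $\mu,\nu$ satisfy $\mu=(1-\epsilon_c)\mu P+\epsilon_c\nu$, then

$$\|\mu-g_c^h\|_1\le 2N^{N+1}e^{2BN/c}\epsilon_c,$$

and the right side tends to $0$.

*Proof.* All entries of $\bar P=N^{-1}\sum_{k=0}^{N-1}P^k$ are at least $\delta=N^{-N}e^{-2BN/c}$. From $\|\mu-\mu P\|_1\le2\epsilon_c$ we get $\|\mu-\mu\bar P\|_1\le2N\epsilon_c$. Hence

$$\|\mu-g_c^h\|_1\le 2N\epsilon_c+\|(\mu-g_c^h)\bar P\|_1\le2N\epsilon_c+(1-\delta)\|\mu-g_c^h\|_1 .\qquad■$$

**Corollary 1:** Fix $G$ and $B$. For a mixture,

$$\Big\|q_c^F-\frac1m\sum_{\sigma}g_c^{\phi_\sigma\circ F}\Big\|_1\to0,$$

uniformly over all $F$ such that $|\phi_\sigma\circ F|\le B$ for all $\sigma$ and $c$.

*Proof.* The stationary law of the memory is uniform. Each $\mu=m\,q_c^F(\cdot,\sigma)$ therefore satisfies the hypothesis of Lemma 2 with $h=\phi_\sigma\circ F$. ■

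Next we compare different graphs. A map $\kappa$ from the vertices of $\tilde G$ to those of $G$ is a *projection* if $\kappa(S_{\tilde x})=S_{\kappa(\tilde x)}$ for every $\tilde x$. By connectedness it is onto, so $F$ and $F\circ\kappa$ have the same Pareto front.

**Lemma 3:** (a) For a projection $\kappa$, the ratio $q_c^{F\circ\kappa}(\kappa^{-1}(x))/q_c^F(x)$ lies between positive constants that depend only on the two graphs and on $m$.

(b) Every graph is a projection of a regular graph, and every star is a projection of a hypercube.

*Proof.* (a) Modify the proposal at $\tilde x$ as follows. First choose $y\in S_{\kappa(\tilde x)}$ uniformly, and then choose uniformly a neighbor of $\tilde x$ in $\kappa^{-1}(y)$. The image of the modified chain under $\kappa$ is the chain of $(G,F)$. Each proposal probability, and hence each transition probability, has changed by a bounded factor. By Lemma 1, so has each stationary probability.

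(b) Let $\Theta$ be a common multiple of the degrees of $G$. Replace each $x$ by $\Theta\deg x$ vertices. For each edge $xy$, split the vertices over $x$ into $\deg x\deg y$ equal groups, and do the same over $y$. Match the groups, and join matched groups completely. A vertex over $x$ then has $\Theta/\deg x$ neighbors over each $y\in S_x$. Any connected component is $\Theta$-regular and projects onto $G$.

For a star, choose a surjection $\lambda$ from some $\mathbb F_2^r$ onto the leaves. Index the coordinates of a hypercube by $\mathbb F_2^r$. Send the strings of even weight to the center, and send a string $x$ of odd weight to $\lambda(\sum_{i:x_i=1}i)$. The neighbors of any string realize every value of this sum, so the map is a projection. ■

Thus Definition 3 is unchanged if it is imposed only on regular graphs, which is the setting of [20].

## 5 Main Results

### 5.1 The Phase Rule

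For a rule on $\mathbb R^d$ and a graph $G$, let $E_K(G)\subseteq\mathbb R^{Nd}$ be the set of objective functions for which at least $K$ solutions are retained.

**Theorem 1:** (a) For every continuous, uniformly convergent rule with $m$ states on $\mathbb R^d$, every graph $G$, and $m\le K\le N$,

$$\dim E_K(G)\le Nd-(K-m).\tag{3}$$

Moreover, at most $m$ solutions are retained for all $F$ outside a meager subset of $\mathbb R^{Nd}$.

(b) For every $m$, there is such a rule for which (3) is an equality for all $G$ and all $m\le K\le N$.

The proof uses the following construction. Given a vertex $z$, let $G\vee_zG$ consist of two copies of $G$ with the two copies of $z$ identified. If $F(z)=F'(z)$, let $F\vee F'$ equal $F$ on the first copy and $F'$ on the second. Write

$$\pi_c^F(z)=q_c^F(z,\cdot)/q_c^F(z)$$

for the conditional law of the memory at $z$. It ranges over a simplex of dimension $m-1$.

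**Lemma 4:** Suppose that $F(z)=F'(z)$ and $\pi_c^F(z)=\pi_c^{F'}(z)$. Then, for every $x\ne z$ in the first copy,

$$q_c^{F\vee F'}(x)=\frac{q_c^F(x)\,q_c^{F'}(z)}{q_c^F(z)+q_c^{F'}(z)}\ \ge\ \tfrac12\,q_c^F(x)\,q_c^{F'}(z).$$

*Proof.* Let $p$ and $p'$ be the vectors in (2) for $F$ and $F'$, and put

$$\alpha=\frac{q_c^{F'}(z)}{q_c^F(z)+q_c^{F'}(z)}.$$

The hypothesis gives $\alpha p(z)=(1-\alpha)p'(z)$. We may therefore define $\hat p$ as $\alpha p$ on the first copy and $(1-\alpha)p'$ on the second.

Away from $z$, equation (2) for $\hat p$ is a multiple of an equation for $p$ or for $p'$. At $z$ it is a linear combination of the two equations at $z$. So $\hat p$ solves (2) on $G\vee_zG$. The degrees at $z$ add, so the corresponding measure has total mass $\alpha+(1-\alpha)=1$. By irreducibility it is the stationary distribution. ■

**Proof of Theorem 1.**

(a) Fix distinct solutions $y_1,\dots,y_{K-1},z$ and an integer $n\ge1$. Let $C$ be the set of all $F$ with $\|F\|\le n$ such that each of these $K$ solutions has probability at least $1/n$ for every $c\le1/n$. By continuity, $C$ is compact. The set $E_K(G)$ is the union of the countably many sets of this form. By Proposition 1(b), it suffices to bound $\dim C$.

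Let $U\subseteq\mathbb R^{Nd}$ consist of the functions that equal a multiple of $\mathbf 1$ at each $y_i$ and vanish elsewhere. It is a subspace of dimension $K-1$. Let $\Pi$ be the orthogonal projection onto $U^\perp$, and define

$$\Phi_c(F)=\big(\Pi F,\ \pi_c^F(z)\big).$$

This is a continuous map into an affine space of dimension

$$Nd-(K-1)+(m-1)=Nd-(K-m).$$

Given $\eta>0$, choose $c\le1/n$ such that

$$\operatorname{err}_c(G\vee_zG,n,\eta)<\frac1{2n^2}.\tag{4}$$

Suppose that $F,F'\in C$ satisfy $\Phi_c(F)=\Phi_c(F')$ and $\|F-F'\|\ge\eta$. Then $F-F'\in U$, so $F(z)=F'(z)$. After exchanging $F$ and $F'$ if necessary, we have $F(y_i)=F'(y_i)+t\mathbf 1$ for some $i$ and some $t\ge\eta$.

In the instance $F\vee F'$, the first copy of $y_i$ is $\eta$-dominated by the second. By Lemma 4 it has probability at least $1/(2n^2)$, which contradicts (4).

Hence the fibers of $\Phi_c$ on $C$ have diameter at most $\eta$. Proposition 1(c) gives $\dim C\le Nd-(K-m)$, and (3) follows. For $K=m+1$, each $C$ is closed and has empty interior, by Proposition 1(a). So $E_{m+1}(G)$ is meager. (It is empty if $N\le m$.)

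(b) Let $w_1,\dots,w_m$ be distinct Euclidean unit vectors with positive entries, and take the mixture of the functions $\phi_\sigma(u)=w_\sigma\cdot u$. This rule is continuous. Under each distribution (1), a dominated solution has vanishing probability, and an $\eta$-dominated solution has probability at most $e^{-\eta/c}$. By Corollary 1 the rule is uniformly convergent, and it retains all minimizers of each $\phi_\sigma\circ F$.

Let $F^0$ equal $-w_1$ on a set $X_1$ of $K-m+1$ solutions. Let it take each of the values $-w_2,\dots,-w_m$ once, and let it vanish elsewhere. Among these values, $-w_\sigma$ is the unique minimizer of $\phi_\sigma$.

The functions $F$ for which $w_1\cdot F$ is constant on $X_1$ form a subspace of codimension $K-m$. Every $F$ in this subspace that is close to $F^0$ has $K$ retained solutions. By Proposition 1(a), equality holds in (3). ■

Uniformity is automatic for the usual chains with rare transitions (cf. [5]) when their costs are continuous. Call a continuous rule *exponential* if each entry of $A_c$, and each off-diagonal entry of $R_c$, is either identically zero or of the form

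$$\exp\big(-V(u,v)/c+O(1)\big).$$

Here $V$ is a continuous real function depending on the entry, and the $O(1)$ term is bounded for $c\in(0,1]$ and $(u,v)$ in bounded sets.

**Corollary 2:** A convergent exponential rule with $m$ states on $\mathbb R^d$ satisfies (3). On every graph there is an open dense set of objective functions for which some set of at most $m$ solutions has probability tending to $1$.

*Proof.* By Lemma 1, $q_c^F(x)=\exp(-I_x(F)/c+O(1))$ uniformly for bounded $F$, where $I_x\ge0$ is continuous. Convergence forces $I_x(F)>0$ whenever $x$ is dominated. The functions with $\|F\|\le B$ for which $x$ is $\eta$-dominated form a compact set. On this set $I_x$ is bounded away from $0$, so the rule is uniformly convergent.

A solution $x$ is retained if $I_x(F)=0$, and otherwise its probability vanishes. Hence $E_{m+1}(G)$ is closed, and by Theorem 1 it is nowhere dense. ■

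There is also a version at a fixed temperature, which assumes no convergence.

**Proposition 2:** Consider a continuous rule with $m$ states on $\mathbb R^d$, an instance $(G,F)$, and distinct solutions $y_0,\dots,y_m$. For every $c$ and every $\eta>0$ there is $F'$ with $\|F'-F\|\le\eta$ and

$$\min_i q_c^{F'}(y_i)\le\sqrt{2\operatorname{err}_c(G\vee_{y_0}G,\ \|F\|+\eta,\ 2\eta)}.$$

*Proof.* For $t$ on the boundary of $[-\eta,\eta]^m$, obtain $F_t$ by adding $t_i\mathbf 1$ to $F(y_i)$ for $1\le i\le m$. By the Borsuk–Ulam theorem [14], a continuous map from this boundary into $\mathbb R^{m-1}$ takes equal values at some pair $t,-t$. Apply this to $t\mapsto\pi_c^{F_t}(y_0)$. We may assume that $t_i=\eta$ for some $i$.

In $F_t\vee F_{-t}$, the first copy of $y_i$ is $2\eta$-dominated. By Lemma 4 its probability is at least $\frac12q_c^{F_t}(y_i)\,q_c^{F_{-t}}(y_0)$. So one of $F_t$ and $F_{-t}$ has the stated property. ■

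### 5.2 Necessity of the Hypotheses

In this subsection $d=2$. Write $u\lhd v$ if $u_1<v_1$ and $u_2>v_2$. On the path with vertices $x_1,\dots,x_N$, consider the nonempty open set

$$O_N=\{F:\ F(x_1)\lhd F(x_2)\lhd\dots\lhd F(x_N)\}.$$

**Theorem 2:** There are two convergent rules with seven states on $\mathbb R^2$, one continuous and the other uniformly convergent, each of which retains all $N$ solutions for every $N\ge2$ and every $F\in O_N$.

The rules compare fingerprints of paths, in order to test a sufficient condition for all solutions to be Pareto optimal. When the condition fails, ordinary SA takes over.

**Proof of Theorem 2.**

*The continuous rule.* Put $\theta(t)=1/(1+e^{-t})\in(0,1)$ and

$$\psi_c(u)=c^{-\theta(u_1)}\big(\log(e/c)\big)^{\theta(u_2)},\qquad 
\iota_c(u,v)=\min\Big\{1,\frac{(\min\{v_1-u_1,\ u_2-v_2\})^+}{c}\Big\}.$$

Then $\psi_c(u)\to\infty$ and $c\,\psi_c(u)\to0$. For a finite set $Z\subset\mathbb R^2$ let $H_c(Z)=\sum_{u\in Z}\psi_c(u)$. We have

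$$|H_c(Z)-H_c(Z')|\to\infty\quad\text{whenever }Z\ne Z',\tag{5}$$

because the lexicographically largest element of the symmetric difference contributes the dominant term.

The memory states are $\mathsf W_+,\mathsf L_+,\mathsf T_+,\mathsf W_-,\mathsf L_-,\mathsf T_-$ and $\mathsf M$. Each step is, independently, a *tick* with probability $\epsilon_c$. On a tick the proposal is rejected.

In the table, $u$ and $v$ are the current and proposed values. A memory update *with coin* $a$ takes place with probability $\min\{1,a\}$, and otherwise the memory is reset to $\mathsf W_+$. The memory changes only as listed.

| State | Ordinary step | Tick |
|---|---|---|
| $\mathsf W_\pm$ | Accept. | Go to $\mathsf L_\pm$. |
| $\mathsf L_\pm$ | Accept with probability $\iota_c(v,u)$. | Go to $\mathsf T_\pm$ with coin $e^{-\theta(u_1)/c\pm\psi_c(u)}$. |
| $\mathsf T_\pm$ | Accept with probability $\iota_c(u,v)$. After accepting, stay in $\mathsf T_\pm$ with coin $e^{-(\theta(v_1)-\theta(u_1))/c\pm\psi_c(v)}$. | Go from $\mathsf T_+$ to $\mathsf W_-$, or from $\mathsf T_-$ to $\mathsf M$, with coin $e^{-(1-\theta(u_1))/c}$. |
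| $\mathsf M$ | Make a Metropolis step for $f_1+f_2$. | Go to $\mathsf W_+$ with probability $e^{-2/c}$. |

The rule is continuous. It is irreducible, since ticks can lead through all seven states and in $\mathsf W_+$ every move is accepted.

Fix an instance. Let $Q$ be the stationary law of the memory. By Lemma 2, the conditional law $\mu_\pm$ of the solution given $\mathsf W_\pm$ tends to the law proportional to the degree. By the same lemma, the conditional probability of $\mathcal P^*$ given $\mathsf M$ tends to $1$.

Draw an arc $x\to y$ when $y\in S_x$ and $F(x)\lhd F(y)$. The resulting directed graph is acyclic. A *route* is a directed path from a source to a sink, possibly a single vertex. Every solution lies on a route. For small $c$, the function $\iota_c$ is the indicator of $\lhd$ on $F(X)$, and all coins that can occur are less than $1$.

A *trial* of sign $\pm$ starts when the memory passes from $\mathsf W_\pm$ to $\mathsf L_\pm$. At that moment the solution has law $\mu_\pm$. The trial *succeeds* if the memory passes through $\mathsf T_\pm$ to the next state without a reset. Let $s_\pm$ be the probability of success.

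In $\mathsf L_\pm$ the solution moves backwards along arcs, and in $\mathsf T_\pm$ it moves forwards. Reaching a source, or a sink, takes at most $N^2$ ordinary steps in expectation. So, at a cost $O(\epsilon_c)$ in probability, we may suppose that ticks occur only after these have been reached.

We may also draw the moves before the coins. The moves then select a route $\gamma=(y_0,\dots,y_k)$ with some probability $\rho_\pm(\gamma)\ge\mu_\pm(y_0)N^{-N}$, which is bounded away from $0$. In the product of the coins along $\gamma$, the terms containing $\theta/c$ telescope. Hence

$$s_\pm=e^{-1/c}\sum_\gamma\rho_\pm(\gamma)\,e^{\pm H_c(F(\gamma))}+O(\epsilon_c).\tag{6}$$

Since $H_c(F(\gamma))=o(1/c)$, the error term is negligible relative to the main term.

Balancing the stationary flows into and out of each memory state gives

$$Q(\mathsf W_-)=s_+Q(\mathsf W_+),\qquad e^{-2/c}Q(\mathsf M)=s_-Q(\mathsf W_-),\qquad Q(\mathsf T_\pm)\le Q(\mathsf L_\pm)=Q(\mathsf W_\pm).$$

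Thus every state other than $\mathsf M$ has probability at most $Q(\mathsf W_+)$, and by (6),

$$\frac{Q(\mathsf M)}{Q(\mathsf W_+)}=(1+o(1))\sum_{\gamma,\gamma'}\rho_+(\gamma)\rho_-(\gamma')\,e^{H_c(F(\gamma))-H_c(F(\gamma'))}.\tag{7}$$

Suppose that two routes have different sets of values. By (5), the ratio (7) tends to infinity. Then $Q(\mathsf M)\to1$, and the rule converges on this instance.

Otherwise, the set of values of every route is $F(X)$. The values on a route are pairwise incomparable, so $\mathcal P^*=X$ and convergence is trivial. In this case (7) tends to $1$. Hence $\liminf Q(\mathsf W_+)\ge1/7$, and

$$\liminf q_c^F(x)>\frac1{7N^2}\qquad\text{for all }x\in X.\tag{8}$$

For $F\in O_N$ there is only one route, so (8) applies.

*The uniformly convergent rule.* Up to isomorphism, there are finitely many instances with at most $n$ solutions and values in $\frac1n\mathbb Z^2\cap[-n,n]^2$. Choose a temperature $c_n$ at which the first rule has two properties on these instances. On each of them, the dominated solutions have total probability at most $1/n$. On each that belongs to some $O_N$, every solution has probability at least $1/(7N^2)$.

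At temperature $c$, the second rule puts $n=\lceil1/c\rceil$, rounds all objective values down to multiples of $1/n$, and applies the first rule at temperature $c_n$.

On a fixed instance, rounding preserves $\prec$ and $\lhd$ for large $n$. So the second rule is convergent, and it retains all solutions when $F\in O_N$. Finally, if $n\ge1/\eta$, every $\eta$-dominated solution is still dominated after rounding. Therefore $\operatorname{err}_c(G,B,\eta)\le1/n$ whenever $n\ge\max\{N,B+1,1/\eta\}$. ■

### 5.3 Retaining the Whole Pareto Front

We now consider guarantees that hold on every instance. Neither continuity nor uniformity is assumed.

For a finite set $Y\subset\mathbb R^d$ and $v\in Y$, put $D(v)=\{u\in Y:u\prec v\}$. Two values $v,w$ *conflict* if they are incomparable and $D(v)\ne D(w)$. Let $\chi(Y)$ be the least number of colors needed to color $Y$ so that conflicting values have different colors.

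**Theorem 3:** Let $Y$ be finite and nonempty.

(a) The least number of states of a convergent rule on $Y$ that retains every value of the Pareto front of every instance is $\chi(Y)$. The answer is the same if convergence and retention are required only on hypercubes.

(b) If $Y=\{0,\dots,n\}^d$ and $nd\ge3$, then $\chi(Y)$ is the number of vectors in $Y$ with coordinate sum $\lceil nd/2\rceil$. This is $n+1$ for $d=2$, and it is of order $n^{d-1}$ for fixed $d$.

**Theorem 4:** (a) Let a rule on $\mathbb R^d$ with finitely many states converge on all hypercube instances. For every $K\ge3$ there is a hypercube instance whose Pareto front has $K$ values, of which at most two are retained.

(b) There is a convergent rule on $\mathbb R^d$ with $d$ states that retains at least two values whenever the Pareto front has at least two.

Both lower bounds come from stars. For a finite set $Z$ of values and $z\in Z$, let $\mathrm{St}(Z,z)$ be the star whose center has value $z$ and which has one leaf of each value in $Z$. By Lemma 3, there is a hypercube instance with the same front and the same retained values, and a rule converges on one of the two instances if and only if it converges on the other.

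**Lemma 5:** Let a rule with $m$ states converge on all hypercube instances. Let $Z_1,\dots,Z_r$ be finite sets of values containing $z$, and suppose that $v_i$ is retained in $\mathrm{St}(Z_i,z)$ for each $i$. Then the indices can be colored with $m$ colors so that the following holds: if $i$ and $j$ have the same color and $v_i,v_j\in Z_i\cap Z_j$, then $v_j$ is a minimal element of $Z_i$.

*Proof.* Let $p^i$ be the vector $p$ of (2) at the center of the $i$-th star. By (2), the leaf of value $v$ has probability

$$p^iA_c(z,v)\,(I-R_c(v,z))^{-1}\mathbf 1.$$

The inverse exists and is nonnegative, because $R_c(v,z)$ is a proper principal submatrix of an irreducible stochastic matrix. The center has probability $|Z_i|\,p^i\mathbf 1$.

Let $T(v)$ be the column vector $A_c(z,v)(I-R_c(v,z))^{-1}\mathbf 1$, with $\mathbf 1$ added when $v=z$. It does not depend on $i$. The probability $Q_i(v)$ of the value $v\in Z_i$ in the $i$-th star satisfies

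$$p^iT(v)\le Q_i(v)\le|Z_i|\,p^iT(v).$$

Since $v_i$ is retained, there is $\delta>0$ such that, for all small $c$ and all $i$, some memory state $\sigma(i)$ satisfies $p^i_{\sigma(i)}T_{\sigma(i)}(v_i)\ge\delta$. Choose a sequence of temperatures tending to $0$ along which the map $i\mapsto\sigma(i)$ is constant. This map is our coloring.

If $\sigma(i)=\sigma(j)=\sigma$ and $v_i,v_j\in Z_i\cap Z_j$, then along this sequence

$$Q_i(v_j)\ \ge\ Q_i(v_j)\,Q_j(v_i)\ \ge\ p^i_\sigma T_\sigma(v_j)\;p^j_\sigma T_\sigma(v_i)\ \ge\ \delta^2 .$$

The rule converges on the $i$-th star, so $v_j$ is minimal in $Z_i$. ■

**Proof of Theorem 3.**

(a) For the lower bound, suppose that a rule with $m$ states converges and retains the whole front on all hypercube instances. Let $z$ be a maximal element of $Y$. For $v\in Y$, put $Z_v=Y\setminus D(v)$. This set contains $z$ and has $v$ as a minimal element, so $v$ is retained in $\mathrm{St}(Z_v,z)$.

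Color $Y$ by Lemma 5. If $v$ and $w$ are incomparable and have the same color, both lie in $Z_v\cap Z_w$. So $w$ is minimal in $Z_v$, which means $D(w)\subseteq D(v)$. By symmetry $D(w)=D(v)$. Thus conflicting values have different colors, and $m\ge\chi(Y)$.

For the upper bound, let $C$ be a color class of an optimal coloring. For $y\in Y$ define

$$b(y)=|\{w\in C:y\notin D(w)\}|,\qquad r(y)=|\{u\in D(y):b(u)=b(y)\}|,\qquad \phi_C=|Y|\,b+r.$$

If $y\prec y'$, then either $b(y)<b(y')$, or $b(y)=b(y')$ and $r(y)<r(y')$. Since $0\le r<|Y|$, the function $\phi_C$ is strictly increasing.

We claim that each $v\in C$ minimizes $\phi_C$ on $Y\setminus D(v)$. If $u\in D(v)$, then $w=v$ is counted in $b(v)$ but not in $b(u)$. Hence $b(u)<b(v)$, and so $r(v)=0$.

Now let $y\notin D(v)$, and let $w\in C$ satisfy $v\notin D(w)$. Either $w\preceq v$, or $w$ and $v$ are incomparable and do not conflict. In both cases $D(w)\subseteq D(v)$, so $y\notin D(w)$. Therefore $b(y)\ge b(v)$, which proves the claim.

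Take the mixture of the $\chi(Y)$ functions $\phi_C$. It is convergent by Corollary 1. If $x$ is Pareto optimal and $F(x)=v\in C$, then $F(X)\subseteq Y\setminus D(v)$. Hence $x$ minimizes $\phi_C\circ F$, and it is retained.

(b) Put $k=\lceil nd/2\rceil\ge2$. By [4], the grid $Y$ can be partitioned into chains, each containing exactly one vector of sum $k$. A chain contains no conflict, which gives the upper bound.

Let $v$ have sum $k$. If $v$ has at least two nonzero coordinates, the coordinatewise maximum of $D(v)$ is $v$. Otherwise $v=ke_s$ for a coordinate vector $e_s$, and that maximum is $(k-1)e_s\ne0$. So distinct vectors of sum $k$ have distinct sets $D(v)$. They are also incomparable, and therefore they conflict pairwise.

Their number is at most $(n+1)^{d-1}$. By the chain partition it is at least $(n+1)^d/(nd+1)$. For $d=2$ it is $n+1$. ■

**Proof of Theorem 4.**

(a) Let the rule have $m$ states. We use two coordinates and set the others to zero. Put $k=K-2$ and $n=(m+1)k+1$, and let $a_t=(t,n-t)$ for $1\le t<n$. For $0\le i\le m$, let

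$$Z_i=\{a_1,\dots,a_{n-1}\}\cup\{(0,\,n-ik),\ ((i+1)k+1,\,0)\}.$$

The minimal elements of $Z_i$ are the last two points and the $a_t$ with $ik<t\le(i+1)k$. There are $K$ of them.

Suppose that each star $\mathrm{St}(Z_i,a_1)$ retains at least three of these values. Then it retains some $v_i=a_t$ with $ik<t\le(i+1)k$. In the coloring of Lemma 5, two indices $i\ne j$ have the same color. So $v_j$ is minimal in $Z_i$, which is false. Hence one of the stars retains at most two values, and so does the corresponding hypercube instance.

(b) Take the mixture of the functions $\phi_\sigma(u)=u_\sigma+\sqrt c\,\sum_su_s$ for $1\le\sigma\le d$. The $\sigma$-th distribution (1) has a limit. Its support consists of the solutions that minimize $\sum_sf_s$ among the minimizers of $f_\sigma$. These solutions are Pareto optimal. By Corollary 1, the rule is convergent and retains all of them.

If only one value is retained, that value minimizes every objective. It is then the whole Pareto front. ■

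## 6 Conclusions and Future Work

Simulated annealing converges without elitism, but its memory limits the diversity of its limit. For continuous, uniformly convergent rules, each additional memory state allows exactly one more coexisting optimum at a given codimension, and switching among weighted sums already achieves this. For arbitrary convergent rules, the memory needed to retain every front is $\chi(Y)$ on a finite value set $Y$. No finite memory suffices on $\mathbb R^d$.

Three questions remain open. Theorem 1 applies to hypercubes, but it assumes convergence on all regular graphs, and we do not know whether uniform convergence on hypercubes alone is enough. Our results concern stationary distributions, so they do not cover cooling schedules that keep the chain far from equilibrium. Finally, it would be interesting to find a phase rule for a continuous memory, such as a moving weight vector.
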